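\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{booktabs}
\usepackage{fullpage}
\usepackage{times}
\usepackage{hyperref}

\title{The Trade-off Between Error, Model Size and Communication\\ in Distributed Agnostic Boosting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\err}{\mathrm{err}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\maketitle

\begin{abstract}
Distributed agnostic boosting reaches error $c\cdot\opt+\epsilon$ with little communication by returning a vote of $O(\log(1/\epsilon))$ hypotheses. We determine how far the factor $c$, the size of the returned model and the communication can be reduced together. For models as long as $T$ hypotheses, we give explicit thresholds $\rho(T,r)$ such that the worst-case number of examples and bits exchanged is $\epsilon^{-1/r}$, up to the VC-dimension and logarithmic factors, whenever $\rho(T,r-1)<c<\rho(T,r)$ and there is a fixed number $k>r$ of entities. For example, with three hypotheses every factor above $9/8$ costs about $\epsilon^{-1/2}$, and every factor between $1$ and $9/8$ costs about $\epsilon^{-1}$. For a wide range of budgets $C$, the factor $1+\alpha$ requires a model as long as $\Theta(\log(1/\epsilon)/(\alpha\log C))$ hypotheses. The lower bounds hold for decision stumps, with any number of rounds, unlimited computation and an arbitrary representation of the output.
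\end{abstract}

\section{Introduction}

When training data is held by several entities, the cost of learning is often dominated by what the entities must send to each other. We study this cost in the framework of Balcan et al.~\cite{BBFM12}. There are $k$ entities with arbitrary local distributions, and a center wants a classifier whose error on their mixture is at most $c\cdot\opt+\epsilon$. Here $\opt$ is the error of the best member of a class $H$ of VC-dimension $d$.

Two approaches to this problem have very different outputs. The center can collect a random sample and return the best \emph{single} hypothesis on it. For a fixed $c>1$ this takes $\tilde O(d/\epsilon)$ examples. Alternatively, it can run boosting~\cite{BBFM12,DPSV12}. Chen, Balcan and Chau~\cite{CBC16} showed that a smooth booster tolerates arbitrary noise while sending only $O(d\log(1/\epsilon))$ examples to the center. Their factor $c$ exceeds $4$, and their output is a vote of $O(\log(1/\epsilon))$ hypotheses, each of which is broadcast to every entity. They single out the tension between the error bound and the number of boosting iterations as a main difficulty, and ask whether the constant can be lowered without giving up communication efficiency.

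It is not clear that the long vote is needed. A single hypothesis with error $\opt$ always exists, and a protocol might use further rounds to prune the vote or distill it into some other compact model. We show that this is impossible, and we find the precise frontier. Our contributions are the following.

\begin{itemize}
\item For every fixed $T$, we determine the optimal exponent of $1/\epsilon$ in the communication of protocols whose output is at most as long as $T$ hypotheses, for all but finitely many factors $c>1$ (Theorem~\ref{thm:fixed}). The exponent is a step function of $c$, and it jumps at the values $\rho(T,r)$ of a small game over voting rules. Table~\ref{tab:rho} lists the first values.

\item For a budget of $C$ examples and bits, we show that the factor $1+\alpha$ needs a model as long as $\Theta(\log(1/\epsilon)/(\alpha\log C))$ hypotheses (Theorem~\ref{thm:budget}). At polylogarithmic communication, the vote in~\cite{CBC16} can therefore be shortened by a factor of order $\log\log(1/\epsilon)$ and no more. Its constant can be lowered to $1+\alpha$, and this necessarily multiplies the length by order $1/\alpha$.

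\item The lower bounds restrict only the number of bits in the output. They apply to decision stumps, the weak hypotheses in the experiments of~\cite{CBC16}. They also imply a lower bound on the cost of broadcasting the model (Corollary~\ref{cor:broadcast}).
\end{itemize}

\begin{table}[t]
\caption{The infimum of the achievable factors $c$. An entry $\infty$ means that the task is impossible even without noise. Decimal entries are rounded.}
\label{tab:rho}
\begin{center}
\begin{tabular}{lccc}
\toprule
& \multicolumn{3}{c}{\textbf{Communication}}\\
\textbf{Model size} & $\tilde O(d\epsilon^{-1})$ & $\tilde O(d\epsilon^{-1/2})$ & $\tilde O(d\epsilon^{-1/3})$\\
\midrule
1 or 2 hypotheses & $1$ & $\infty$ & $\infty$\\
3 or 4 hypotheses & $1$ & $9/8$ & $\infty$\\
5 hypotheses & $1$ & $1.04$ & $1.20$\\
\bottomrule
\end{tabular}
\end{center}
\end{table}

The closest earlier work is by Kane, Livni, Moran and Yehudayoff~\cite{KLMY19}. By reductions from set disjointness, they prove that $\tilde\Omega(1/\epsilon)$ examples are needed if the output must belong to $H$, and also if $c=1$. Neither bound applies to a vote of three hypotheses with $c>1$. They also prove a lower bound of about $\epsilon^{-1/r}$ for learning half-planes in $r$ \emph{rounds}. That is a different obstruction, since with more rounds half-planes can be learned by a single half-plane at logarithmic cost. Filmus, Mehalel and Moran~\cite{FMM22} observe that the factor of~\cite{CBC16} can be brought close to $2$ and ask about $c\le2$; our upper bounds cover that range. Hanneke, Livni and Moran~\cite{HLM21} show that, in online learning, votes of size proportional to the dual VC-dimension suffice. For stumps this is the number of all features. Freund's lower bound on boosting iterations~\cite{Freund95} relies on an uncooperative weak learner, whereas our center may compute anything. Brown et al.~\cite{BBFST21} prove that models must be large when training data is scarce, whereas our entities know their distributions exactly. We know of no earlier result that forces an improper model to be larger than a hypothesis because of limited communication.

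The main difficulty is to control an arbitrary short output without losing any constant factor, either in its length or in its error. We hide the best feature among $m$ candidates that err so rarely that an example reveals little about which one is best. We also place the candidates at random among many irrelevant features. A short model can then locate only $T$ of them, and on average it behaves like a randomized vote of those $T$. This vote must overrule every small minority. On a separate noisy part of the data, doing so costs exactly the factor $\rho(T,r)$.

\section{Problem Setup}

We describe the learning problem, the resources that we count, and the constants $\rho(T,r)$. Logarithms are in base $2$.

\subsection{Distributed learning problem}

Entity $i\in[k]$ has a distribution $D_i$ on $X\times\{-1,1\}$, and $D=\frac1k\sum_iD_i$. We write $\err_D(f)=\Pr_{(x,y)\sim D}[f(x)\ne y]$ and $\opt=\err_D(H)=\inf_{h\in H}\err_D(h)$. The center has no data. A \emph{$(c,\epsilon)$-protocol} for $H$ is one in which, for all $D_1,\dots,D_k$, with probability at least $2/3$ the center outputs $f:X\to\{-1,1\}$ with
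\[
\err_D(f)\le c\cdot\opt+\epsilon .
\]

Messages travel between the center and the entities. As in~\cite{KLMY19}, a message is either one bit or one example, and the \emph{cost} is the worst-case number of messages. A party may send an example from the support of its own distribution, or one that it has received. Random coins are public. The transcript determines who speaks next, and a party's behavior depends only on its input, the coins and the messages it has seen. Our lower bounds let each entity know $D_i$ completely. Our algorithm only samples from it.

\begin{definition}
A protocol has \emph{model size} at most $s$ if, for every fixing of its coins, its outputs on all inputs lie in a set of at most $2^s$ classifiers.
\end{definition}

This covers any encoding of the output in $s$ bits, with any decoder. The hard class is
\[
H_N=\{x\mapsto x_i: i\in[N]\}\quad\text{on } X=\{-1,1\}^N .
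\]
Its VC-dimension is at most $\log N$, and naming one hypothesis takes $\log N$ bits.

\medskip\noindent
\textbf{Main goal.} We want the least cost of a $(c,\epsilon)$-protocol as a function of its model size.

\subsection{Voting rules}

A \emph{rule} on $T$ votes is a vector $a=(a_0,\dots,a_T)\in[0,1]^{T+1}$ with $a_j+a_{T-j}=1$. It predicts $+1$ with probability $a_j$ when $j$ votes are $+1$. For either label, it thus errs with probability $a_j$ when $j$ votes are wrong. If the votes are wrong independently with probability $q$, its error is
\[
g_a(q)=\sum_{j=0}^T\binom Tj q^j(1-q)^{T-j}a_j .
\]

\begin{definition}
A rule is \emph{$r$-safe} if $a_j=0$ for all $j\le r$. For $T>2r\ge0$, let
\[
\rho(T,r)=\min_{a\text{ is $r$-safe}}\ \sup_{0<q\le1}\frac{g_a(q)}q .
\]
For $T\le 2r$ there is no $r$-safe rule, and we set $\rho(T,r)=\infty$.
\end{definition}

The value $\rho(T,r)$ is nondecreasing in $r$. Since $g_a(1)=1$, the rule $a_j=j/T$ shows that $\rho(T,0)=1$. For $T=3$ and $T=4$ there is just one $1$-safe rule, with $g_a(q)=3q^2-2q^3$, so $\rho(3,1)=\rho(4,1)=9/8$.

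The optimal rule need not be monotone. For $T=5$ and $r=1$, the choice $a_2=4/5$ usually sides with a minority of two. It gives $g_a(q)/q=8q-22q^2+25q^3-10q^4<1.05$, while every choice $a_2\le1/2$ has ratio above $1.07$ at $q=0.85$.

The following facts are proved in the appendix.

\begin{lemma}\label{lem:rho}
Let $1\le r<T/2$. Then $\rho(T,r)\ge1+r/(32T)$. Moreover, there is a distribution $\nu$ on $[T^{-2},1]$ such that $\E_{q\sim\nu}\,g_a(q)\ge\rho(T,r)\,\E_{q\sim\nu}\,q$ for every $r$-safe rule $a$.
\end{lemma}

\section{Distributed agnostic boosting with small models}

We state the two trade-offs, prove the lower bounds, and then give the matching algorithm.

\begin{theorem}\label{thm:fixed}
Fix integers $T,r\ge1$ and reals $c\ge1$ and $\delta\in(0,1)$. The following hold for small $\epsilon$, with constants depending only on these parameters.
\begin{enumerate}
\item[(a)] Let $c<\rho(T,r)$, $k\ge r+1$ and $N=\lceil\epsilon^{-3(T+1)/\delta}\rceil$. Every $(c,\epsilon)$-protocol for $H_N$ with model size at most $(T+1-\delta)\log N$ has cost $\Omega(\epsilon^{-1/r}/\log(1/\epsilon))$.
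\item[(b)] Let $c>\rho(T,r-1)$. Every class of VC-dimension $d\ge1$ has a $(c,\epsilon)$-protocol with $O(1)$ rounds and cost $O(kd\,\epsilon^{-1/r}\log(k/\epsilon))$ that outputs a symmetric Boolean function of $T$ hypotheses. For $H_N$, its model size is at most $T\log N+T+1$.
\end{enumerate}
\end{theorem}

The class in (a) has $d=O(\log(1/\epsilon))$. So for fixed $k$ and $\rho(T,r-1)<c<\rho(T,r)$, the two bounds differ by $O(\log^3(1/\epsilon))$.

\begin{theorem}\label{thm:budget}
There is an absolute constant $A$ with the following property. Let $\alpha\in(0,1]$, let $C$ be an integer with $2\le C\le\epsilon^{-1/A}$, and put $R=\log(1/\epsilon)/\log C$.
\begin{enumerate}
\item[(a)] Let $k\ge R$, $C\ge\log(1/\epsilon)/\alpha$ and $C^A\le N\le2^C$. Every $(1+\alpha,\epsilon)$-protocol for $H_N$ of cost at most $C$ has model size $\Omega((R/\alpha)\log N)$.
\item[(b)] Let $C\ge(kd\log(1/\epsilon)/\alpha)^A$. Every class of VC-dimension $d\ge1$ has a $(1+\alpha,\epsilon)$-protocol of cost at most $C$ that outputs a threshold vote of $O(R/\alpha)$ hypotheses.
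\end{enumerate}
\end{theorem}

Both lower bounds follow from one statement, whose hidden constant is absolute.

\begin{theorem}\label{thm:general}
Let $T,r,m$ be positive integers and $k\ge r+1$. Let $c\ge1$ and $\gamma\in(0,1]$ satisfy $c+\gamma\le\rho(T,r)$, and put $\kappa=\gamma/(6T^2)$. Suppose that
\begin{equation}\label{eq:cond}
m\ge2T,\qquad m^r\le\frac{\kappa^2}{16c(r+1)\epsilon},\qquad 0\le s\le(T+1)\log\frac{\kappa^2N}{2m^2}-7 .
\end{equation}
Then the cost $C$ of any $(c,\epsilon)$-protocol for $H_N$ with model size at most $s$ satisfies
\[
C+r=\Omega\left(\frac{m}{r\log((s+2)/\epsilon)}\right).
\]
If $T\le2r$, this holds even if the protocol only has to succeed when $\opt=0$.
\end{theorem}

\subsection{Lower bound: centralized part}

Here we construct the hard distributions and show that short models do not fit them. No communication is involved yet. Fix the parameters of Theorem~\ref{thm:general} and put
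\[
p=r+1,\qquad \mu=\epsilon/\kappa,\qquad M=\lfloor N/m\rfloor,\qquad K=m/\kappa^2 .
\]
By~\eqref{eq:cond}, $\mu\le1/2$ and $M/K\ge\kappa^2N/(2m^2)>1$. If $T>2r$, take $\nu$ from Lemma~\ref{lem:rho}. Otherwise let $\nu$ be the point mass at $0$. Let $\bar q$ be the mean of $\nu$.

Index $mM$ of the features by $[m]\times[M]$. A \emph{placement} $\pi\in[M]^m$ selects the $m$ \emph{candidate} features $(j,\pi_j)$. Given $\pi$ and an \emph{error pattern} $e\in\{0,1\}^m$, we generate an example as follows. The label $y$ is uniform, $x_{j,\pi_j}=y(-1)^{e_j}$ for each $j$, and all other features are independent and uniform. Thus candidate $j$ is wrong exactly when $e_j=1$.

Split the entities as evenly as possible into $p$ groups, so that each contains at least a $1/(2p)$ fraction of them. Group $i$ has a set $B_i\subseteq[m]$. Its distribution $P_{\pi,i}$ draws the error pattern in one of two ways.
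\begin{itemize}
\item With probability $1-\mu$ the example is \emph{quiet}. Draw $\tilde e$ with independent $\mathrm{Bernoulli}(1/m)$ entries, and obtain $e$ by setting the entries in $B_i$ to zero.
\item With probability $\mu$ the example is \emph{noisy}. Draw $q\sim\nu$, and then draw $e$ with independent $\mathrm{Bernoulli}(q)$ entries.
\end{itemize}
Let $P_\pi$ be the mixture of the $P_{\pi,i}$, weighted by group size. The law of $e$ does not depend on $\pi$. If some $j$ belongs to every $B_i$, then candidate $j$ has error $\mu\bar q$ under $P_\pi$.

The next lemma shows that a classifier that serves many placements effectively reads only $T$ candidates. Its first step is the decomposition into fixed and dense blocks of G\"o\"os et al.~\cite{GLMWZ16}. We write $\bar v$ for the bitwise complement of $v$.

\begin{lemma}\label{lem:junta}
Let $f$ be any classifier, and let $G\subseteq[M]^m$ have $|G|>(K/M)^{T+1}M^m$. There are a nonempty $G'\subseteq G$, a set $J\subseteq[m]$ of size $T$, and a function $b:\{0,1\}^J\to[0,1]$ with $b(v)+b(\bar v)=1$, such that
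\[
\phi(e)\ge b(e_J)-\kappa\qquad\text{for every }e\in\{0,1\}^m .
\]
Here $\phi(e)$ is the probability that $f$ errs on an example generated from $e$ and a uniform $\pi\in G'$.
\end{lemma}

\begin{proof}
Choose a largest set $J$ for which some $\sigma\in[M]^J$ has $\Pr_{\pi\in G}[\pi_J=\sigma]\ge K^{-|J|}$. The empty set qualifies, so $J$ exists. Let $G'=\{\pi\in G:\pi_J=\sigma\}$. Then
\[
M^{m-|J|}\ge|G'|\ge K^{-|J|}|G|>K^{-|J|}(K/M)^{T+1}M^m,
\]
which gives $|J|\le T$ because $K<M$. By maximality, for every $I\subseteq[m]\setminus J$ and $\sigma'\in[M]^I$,
\begin{equation}\label{eq:dense}
\Pr_{\pi\in G'}[\pi_I=\sigma']\le K^{-|I|}.
\end{equation}

Fix $z\in\{-1,1\}^m$. Let $Q_z$ be the law of $x$ when $\pi$ is uniform in $G'$ and $x$ is uniform subject to $x_{j,\pi_j}=z_j$ for all $j$. Let $U_{z_J}$ be the uniform law subject only to $x_{j,\sigma_j}=z_j$ for $j\in J$. The density of $Q_z$ with respect to $U_{z_J}$ is
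\[
\Lambda(x)=\E_{\pi\in G'}\prod_{j\notin J}(1+z_jx_{j,\pi_j}).
\]
With independent uniform $\pi,\pi'\in G'$, inequality~\eqref{eq:dense} gives
\[
\E_{U_{z_J}}\Lambda^2=\E\prod_{j\notin J}\bigl(1+\mathbf 1[\pi_j=\pi'_j]\bigr)
=\sum_{I\subseteq[m]\setminus J}\Pr[\pi_I=\pi'_I]\le(1+1/K)^m\le1+2\kappa^2 .
\]
By Cauchy--Schwarz, the total variation distance between $Q_z$ and $U_{z_J}$ is at most $\kappa$.

For $v\in\{0,1\}^J$, define
\[
b(v)=\frac12\sum_{y\in\{-1,1\}}\ \Pr_{x\sim U_{y(-1)^v}}[f(x)\ne y].
\]
The quantity $\phi(e)$ is the same expression with $Q_{y(-1)^e}$ in place of $U_{y(-1)^v}$, so $\phi(e)\ge b(e_J)-\kappa$. The term of $b(v)$ with label $y$ and the term of $b(\bar v)$ with label $-y$ use the same law of $x$ and complementary events. Hence $b(v)+b(\bar v)=1$. Finally, enlarge $J$ to size $T$ and let $b$ ignore the new coordinates.
\end{proof}

\begin{lemma}\label{lem:nofit}
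Suppose that $B_1,\dots,B_p$ are pairwise disjoint. For every classifier $f$ and a uniform $\pi\in[M]^m$,
\[
\Pr_\pi\bigl[\err_{P_\pi}(f)<c\mu\bar q+3\epsilon\bigr]\le(K/M)^{T+1}.
\]
\end{lemma}

\begin{proof}
Suppose not, and apply Lemma~\ref{lem:junta} to the set $G$ of placements in this event. Averaging over $\pi\in G'$ gives
\begin{equation}\label{eq:avg}
\E_e\,\phi(e)<c\mu\bar q+3\epsilon=\mu(c\bar q+3\kappa)\le2c\mu .
\end{equation}

We first use the quiet examples to show that $b$ is nearly $r$-safe. Let $v\in\{0,1\}^J$ have at most $r$ ones. The $r+1$ sets $B_i$ are disjoint, so one of them avoids the support of $v$. The quiet examples of that group alone give
\[
\Pr[e_J=v]\ge\frac1{2p}(1-\mu)\,m^{-r}(1-1/m)^T\ge\frac1{8pm^r}.
\]
Since $\phi\ge0$, inequalities~\eqref{eq:avg} and~\eqref{eq:cond} imply $b(v)-\kappa\le16cp\,m^r\mu\le\kappa$. So $b(v)\le2\kappa$.

Let $b_j$ be the average of $b(v)$ over the $v$ with exactly $j$ ones. Then $b_j+b_{T-j}=1$, and $b_j\le2\kappa$ for $j\le r$. If $T\le2r$, taking $j=\lfloor T/2\rfloor$ gives $1\le4\kappa$, a contradiction.

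Now let $T>2r$. For each $j\le r$, replace $b_j$ by $0$ and $b_{T-j}$ by $1$. This gives an $r$-safe rule $a$ with $|a_j-b_j|\le2\kappa$ for all $j$. On a noisy example, the entries of $e_J$ are independent and identically distributed given $q$. The noisy examples alone therefore give
\[
\E_e\,\phi(e)\ge\mu\bigl(\E_{q\sim\nu}\,g_a(q)-3\kappa\bigr)\ge\mu\bigl((c+\gamma)\bar q-3\kappa\bigr)\ge\mu(c\bar q+3\kappa).
\]
The second step is Lemma~\ref{lem:rho}, and the last uses $\gamma\bar q\ge\gamma/T^2=6\kappa$. This contradicts~\eqref{eq:avg}.
\end{proof}

\subsection{Lower bound: distributed part}

By Lemma~\ref{lem:nofit}, an accurate short model is evidence that the sets $B_i$ intersect. We now show that such evidence is expensive to obtain.

We use the following theorem of Gronemeier~\cite{Gronemeier09} and Jayram~\cite{Jayram09}. Suppose that $p$ players hold sets $B_1,\dots,B_p\subseteq[m]$, which either are pairwise disjoint, or have one element common to all and are otherwise disjoint. Then every bounded-error randomized blackboard protocol that distinguishes the two cases writes $\Omega(m/p)$ bits.

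\begin{proof}[Proof of Theorem~\ref{thm:general}]
We turn the learning protocol into a protocol for this problem. Fix its coins, and let $F$ be its set of possible outputs, so that $|F|\le2^s$. The randomness used below is independent of those coins. Put
\[
n=\lceil2c^2\epsilon^{-2}\ln(400p\,2^s)\rceil .
\]

\emph{The instance.} Using public randomness, the players draw a uniform placement $\pi$ and the ingredients of $n$ examples for each group. The ingredients of an example are its label, its type, its non-candidate features, and its pattern $\tilde e$ if it is quiet or $e$ if it is noisy. None of these depends on the sets. Player $i$ privately zeroes the entries in $B_i$ of its quiet patterns, and so obtains $n$ independent examples from $P_{\pi,i}$. Every entity in group $i$ receives the uniform distribution on these examples. Let $D$ be the resulting mixture.

\emph{The simulation.} Player $i$ simulates group $i$ and writes all its messages on the blackboard. Everyone can then simulate the center, which has no input. To write an example, a player writes its index among the $pn$ examples. If it is quiet, the player also writes the bit $e_j$ for each $j$ with $\tilde e_j=1$. Together with the public randomness, this determines all $N$ features and the label.

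The number $|\tilde e|$ of ones satisfies $\E\,2^{|\tilde e|}=(1+1/m)^m<3$. By Markov's inequality and a union bound, with probability at least $0.99$ every quiet example has $|\tilde e|\le\log(300pn)$. The players can check this publicly, and they abort if it fails. Each message thus takes $O(\log(pn))$ bits.

When the center outputs $f$, each player writes the number of mistakes of $f$ on its examples. The players answer ``intersecting'' if and only if
\[
\err_D(f)\le c\mu\bar q+2\epsilon .
\]

\emph{Correctness.} Condition on $\pi$. Consider the members of $F$ and, if the sets intersect, the common candidate. By Hoeffding's inequality and the choice of $n$, with probability at least $0.99$ the errors of all these classifiers under $D$ are within $\epsilon/(2c)$ of their errors under $P_\pi$. Assume this holds.

If the sets intersect, then $\opt\le\mu\bar q+\epsilon/(2c)$. Whenever the learner succeeds, $\err_D(f)\le c\mu\bar q+3\epsilon/2$. Averaging also over the learner's coins, the answer is correct with probability at least $2/3-0.02$.

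If the sets are disjoint, note that $2^s(K/M)^{T+1}\le2^{-7}$ by~\eqref{eq:cond}. By Lemma~\ref{lem:nofit} and a union bound, with probability at least $0.99$ every $f\in F$ has $\err_{P_\pi}(f)\ge c\mu\bar q+3\epsilon$. Every $f\in F$ then has $\err_D(f)\ge c\mu\bar q+5\epsilon/2$. The answer is correct with probability at least $0.97$.

It follows that $(C+p)\log(pn)=\Omega(m/p)$. Condition~\eqref{eq:cond} gives $cp\le1/\epsilon$, so $\log(pn)=O(\log((s+2)/\epsilon))$, and the bound follows. The learner's guarantee was used only for intersecting sets. If $T\le2r$, then $\nu$ is concentrated at $0$ and those instances have $\opt=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}(a)]
Let $\gamma=\min\{1,\rho(T,r)-c\}$, and take the largest $m$ allowed by the second condition in~\eqref{eq:cond}. Then $m=\Theta(\epsilon^{-1/r})$ and $m\le1/\epsilon$. For small $\epsilon$ we have $m\ge2T$ and
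\[
\delta\log N\ge3(T+1)\log(1/\epsilon)\ge(T+1)\log(2m^2/\kappa^2)+7 .
\]
So Theorem~\ref{thm:general} applies with $s=(T+1-\delta)\log N=O(\log(1/\epsilon))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:budget}(a)]
The hypotheses give $C\ge\log(1/\epsilon)\ge R\ge A$. Set
\[
m=C^4,\qquad r=\lfloor R/8\rfloor,\qquad T=\max\{2r,\lfloor r/(64\alpha)\rfloor\},\qquad c=1+\alpha,\qquad\gamma=\alpha .
\]
Either $T=2r$ and $\rho(T,r)=\infty$, or Lemma~\ref{lem:rho} gives $\rho(T,r)\ge1+2\alpha$. Also $r+1\le\min\{k,C\}$, $T\le2r/\alpha\le C$, and $\kappa\ge1/(6C^3)$.

Suppose that the model size is at most $s=\frac12(T+1)\log N$. We check~\eqref{eq:cond} for large $A$. The first condition is clear. The second holds because $m^r\le\epsilon^{-1/2}$ and
\[
\frac{\kappa^2}{16c(r+1)}\ge\frac1{1152\,C^7}\ge C^{-A/2}\ge\epsilon^{1/2}.
\]
The third holds because $2m^2/\kappa^2\le72\,C^{14}$ and $N\ge C^A$.

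Since $s\le C^2$, we have $\log((s+2)/\epsilon)=O(C)$. Theorem~\ref{thm:general} now gives $2C\ge C+r=\Omega(C^2)$, which is false for large $A$. So the model size exceeds $\frac12(T+1)\log N$, and $T+1\ge r/(64\alpha)=\Omega(R/\alpha)$.
\end{proof}

\noindent\textbf{Two entities.} The assumption $k>r$ is used to obtain the exact thresholds, but long models are already necessary for any $k\ge2$. Run the argument with $p=2$ groups, $r=T$ and $\nu$ concentrated at $0$. In Lemma~\ref{lem:nofit}, let $v$ be the indicator of $J\cap B_1$. Its support avoids $B_2$ and the support of $\bar v$ avoids $B_1$, so $1=b(v)+b(\bar v)\le4\kappa$, a contradiction. The reduction is unchanged. For the class and model size of Theorem~\ref{thm:fixed}(a), two entities thus need cost $\Omega(\epsilon^{-1/T}/\log(1/\epsilon))$ even without noise.

\medskip
In~\cite{CBC16}, examples go only to the center, which sends the hypotheses back to every entity. The resulting product of $k$, the length of a hypothesis and $\log(1/\epsilon)$ is necessary up to the factor $\log C$.

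\begin{corollary}\label{cor:broadcast}
Assume the hypotheses of Theorem~\ref{thm:budget}(a) and $k\le C$. Consider a $(1+\alpha,\epsilon/2)$-protocol for $H_N$ with $2k$ entities and cost at most $C$, in which the center sends only bits and every entity learns the output. Then the center sends $\Omega(k(R/\alpha)\log N)$ bits in the worst case.
\end{corollary}

\begin{proof}
Give $k$ of the entities the single example $((1,\dots,1),1)$, on which all of $H_N$ is correct, and let the center simulate them. This yields a $(1+\alpha,\epsilon)$-protocol for the other $k$ entities. If the center sends at most $B$ bits, some simulated entity receives at most $B/k$ of them. Given the coins, its identity and these bits determine the output. The model size is therefore at most $B/k+\log(2k)\le B/k+\log N$. The preceding proof shows that it exceeds $\frac12(T+1)\log N$, where $T\ge2$ and $T=\Omega(R/\alpha)$.
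\end{proof}

\subsection{A matching boosting algorithm}

Algorithm~\ref{alg:boost} samples from the entities as in~\cite{BBFM12,CBC16}. It takes large multiplicative steps and caps the weights, in the spirit of MadaBoost~\cite{DW00}, so it needs no projection and no knowledge of $\opt$. The use of a randomized threshold in place of the majority, to avoid losing a factor of two, comes from Holenstein's hard-core lemma~\cite{Holenstein05}; Feldman~\cite{Feldman10} connects that lemma to agnostic boosting.

The center minimizes empirical error over $H$. This is a stronger computational assumption than the $\beta$-weak agnostic learner of~\cite{CBC16}. Some strengthening is needed for factors near $1$, since black-box use of such a learner cannot beat $1/(1-2\beta)$~\cite{Gavinsky03,Feldman10}.

We use the relative VC bound~\cite{LLS01}. For $\xi,\beta,\eta\in(0,1/2]$ and any distribution $P$, an empirical minimizer $h$ on
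\begin{equation}\label{eq:vc}
n_0=O\left(\frac{d\log(1/(\xi\beta))+\log(1/\eta)}{\xi\beta}\right)
\end{equation}
independent examples satisfies $\err_P(h)\le(1+\xi)\err_P(H)+\beta$ with probability at least $1-\eta$.

\begin{algorithm}[t]
\caption{Distributed boosting with capped weights}
\label{alg:boost}
\begin{algorithmic}
\STATE \textbf{Input:} integers $r,L\ge1$ and $\lambda\ge2$, and $\xi\in(0,1/2]$. Put $\theta=r-1$ and $\beta=\xi/(\lambda L)$, and take $n_0$ from~\eqref{eq:vc} with $\eta=1/(10L)$.
\STATE \textbf{Each entity $i$:} draw a local sample $S_i$ of size $n$. Let $S$ be the union of these multisets.
\FOR{$t=0,\dots,L-1$}
\STATE \textbf{Each entity $i$:} for $z\in S_i$, let $u_t(z)$ be the number of mistakes of $h_1,\dots,h_t$ on $z$. Set
\[
w_t(z)=\lambda^{\min\{u_t(z),\theta\}-\theta},
\]
and send the integer $\lambda^\theta\sum_{z\in S_i}w_t(z)$ to the center.
\STATE \textbf{Center:} use these sums to request $n_0$ independent examples from $S$, with probabilities proportional to $w_t$.
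\STATE \textbf{Center:} let $h_{t+1}\in H$ minimize the error on them, with a fixed rule for ties, and announce it. For a general class, do so by forwarding the examples.
\ENDFOR
\STATE \textbf{Output:} $h_1,\dots,h_L$, to be combined as described in the text.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:boost}
With probability at least $0.9$, Algorithm~\ref{alg:boost} satisfies
\[
\frac1L\,\E_{z\sim S}\,(u_L(z)-\theta)_+\le(1+4\xi)\,\err_S(H)+\lambda^{-r}.
\]
\end{lemma}

\begin{proof}
Let $W_t=\E_{z\sim S}\,w_t(z)$ and $E_t=\E_{z\sim S}\bigl[w_t(z)\mathbf 1[h_{t+1}\text{ errs on }z]\bigr]$. All weights are at most $1$, so the best hypothesis on $S$ has weighted error at most $\err_S(H)$. With probability at least $0.9$, the relative VC bound therefore gives, for all $t$,
\[
E_t\le(1+\xi)\,\err_S(H)+\beta W_t .
\]
A mistake multiplies a weight by at most $\lambda$, so
\[
W_{t+1}\le W_t+\lambda E_t\le(1+\xi/L)W_t+\tfrac32\lambda\,\err_S(H).
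\]
Since $W_0=\lambda^{-\theta}$ and $(1+\xi/L)^L\le2$, we get $W_t\le2\lambda^{-\theta}+3\lambda L\,\err_S(H)$. Substituting back yields $E_t\le(1+4\xi)\err_S(H)+\lambda^{-r}$. Every mistake on $z$ after the first $\theta$ is made while $z$ has weight $1$. Hence $\E(u_L-\theta)_+\le\sum_tE_t$.
\end{proof}

In both proofs below, the output is a symmetric Boolean function of $T$ hypotheses, and we choose $\lambda^r\ge4c/\epsilon$. By Sauer's lemma such functions have VC-dimension $O(dT\log(2T))$. A local sample size $n$ polynomial in $d,T,\log(2k)$ and $c/\epsilon$ thus makes all their errors on $S$ and on $D$ agree within $\epsilon/(4c)$, with probability at least $0.9$. It then suffices to find $f$ with
\begin{equation}\label{eq:target}
\err_S(f)\le c\,\err_S(H)+c\lambda^{-r}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}(b)]
Write $\rho=\rho(T,\theta)$. Let $a$ be an optimal $\theta$-safe rule, with $a_j=j/T$ if $\theta=0$. Choose $\xi$ so that $(\rho+\xi)(1+4\xi)\le c$, and let $\lambda=\lceil(4c/\epsilon)^{1/r}\rceil$.

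Pick $T$ of the $L$ hypotheses uniformly without replacement, and pick a uniform $\tau\in[0,1)$. Let $f$ predict $+1$ when $j$ of the chosen hypotheses do and $\tau<a_j$. Let $\Gamma(u)$ be the probability that this random $f$ errs on an example on which $u$ of the $L$ hypotheses err. We claim that, for a large enough constant $L$,
\begin{equation}\label{eq:sub}
\Gamma(u)\le(\rho+\xi)(u-\theta)_+/L\qquad\text{for all }0\le u\le L .
\end{equation}
If $\theta=0$, then $\Gamma(u)=u/L$. For $\theta\ge1$ there are three cases.
\begin{itemize}
\item If $u\le\theta$, then $\Gamma(u)=0$ because $a$ is $\theta$-safe.
\item If $\theta<u\le L/T^3$, an error needs at least two wrong votes. So $\Gamma(u)\le T^2(u/L)^2\le u/(TL)\le(u-\theta)/L$, where we used $\theta+1\le T$.
\item If $u>L/T^3$, we compare with sampling with replacement and get $\Gamma(u)\le g_a(u/L)+T^2/L\le(\rho u+T^2)/L$. This implies~\eqref{eq:sub} once $\xi(L/T^3-\theta)\ge\rho\theta+T^2$.
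\end{itemize}

By~\eqref{eq:sub} and Lemma~\ref{lem:boost}, inequality~\eqref{eq:target} holds in expectation over $f$. Each entity reports how many of its examples have each of the $2^{L+1}$ combinations of votes and label. The center then chooses the best subset and the best $\tau$.

There are $L=O(1)$ iterations. Each sends at most $(k+1)n_0=O(kd\,\epsilon^{-1/r}\log(1/\epsilon))$ examples. The remaining messages are $O(k)$ integers of $O(\log(kd/\epsilon))$ bits.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:budget}(b)]
Take $c=1+\alpha$, $\xi=\alpha/8$, $\lambda=\lfloor\sqrt C\rfloor$, $r=\lceil\log(8/\epsilon)/\log\lambda\rceil=O(R)$, and $T=L=\lceil8r/\alpha\rceil$. Pick $\tau$ uniformly from $\{\theta+1,\dots,L-\theta\}$, and predict $+1$ when at least $\tau$ hypotheses do. For either label, an example with $u$ wrong votes is misclassified with probability at most $(u-\theta)_+/(L-2\theta)$. Since
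\[
\frac{L}{L-2\theta}(1+4\xi)\le(1+\alpha/3)(1+\alpha/2)\le1+\alpha,
\]
Lemma~\ref{lem:boost} gives~\eqref{eq:target} in expectation. The entities report how many examples have each label and each number of positive votes, and the center takes the best $\tau$. By~\eqref{eq:vc}, the total cost is $\lambda$ times a fixed polynomial in $k,d,\log(1/\epsilon)$ and $1/\alpha$. This is at most $C$ for large $A$.
\end{proof}

\section{Conclusions}

The long votes produced by distributed agnostic boosting are forced by the communication constraint, and no other representation avoids them. The constants $\rho(T,r)$ describe which approximation factors are compatible with a given model size and communication exponent.

Several questions remain. Theorem~\ref{thm:fixed} leaves open the boundary values $c=\rho(T,r)$, as well as the exact thresholds when $k\le r$. Our lower bounds also hold when only bits may be sent, but the hard examples are long, so the upper bounds match only when an example costs one unit. It would be interesting to find the trade-off for examples of polylogarithmic length. Finally, we do not know the exact thresholds when the center can access $H$ only through a $\beta$-weak agnostic learner.

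\appendix
\section{Proof of Lemma~\ref{lem:rho}}

\begin{proof}
Let $a$ be $r$-safe. For the first claim we may assume that $g_a(q)\le2q$ for all $q$, since otherwise its ratio exceeds $2$. Put $q_0=r/(2T)<1/4$ and $u=q_0/8$. We have $1-q_0\ge4^{-q_0}$, so for $j\ge r+1$,
\[
\frac{u^j(1-u)^{T-j}}{q_0^j(1-q_0)^{T-j}}\le8^{-r-1}(1-q_0)^{-T}\le8^{-r-1}2^r .
\]
Only such $j$ contribute to $g_a$. Hence
\[
g_a(u)\le8^{-r-1}2^r\cdot2q_0=2\cdot4^{-r}u\le u/2 .
\]
The symmetry of $a$ gives $g_a(1-u)=1-g_a(u)$, and so
\[
\frac{g_a(1-u)}{1-u}\ge\frac{1-u/2}{1-u}\ge1+\frac u2=1+\frac r{32T}.
\]

For the second claim, $r\ge1$ implies $g_a(q)\le\binom T2q^2$. Thus $g_a(q)/q\le1=g_a(1)$ for $q\le T^{-2}$, and the supremum defining $\rho(T,r)$ may be restricted to $[T^{-2},1]$. On this interval $g_a(q)/q$ is continuous in $q$ and linear in $a$, and the $r$-safe rules form a compact polytope. By the minimax theorem, there is a probability measure $\omega$ on the interval with
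\[
\E_{q\sim\omega}[g_a(q)/q]\ge\rho(T,r)\qquad\text{for every $r$-safe }a .
\]
Let $Z=\E_{q\sim\omega}[1/q]$, and let $\nu$ have density $1/(Zq)$ with respect to $\omega$. Then $\E_{q\sim\nu}\,q=1/Z$ and $\E_{q\sim\nu}\,g_a(q)\ge\rho(T,r)/Z$.
\end{proof}

\end{document}
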